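\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the Wiener--Masani problem of autoregressive representation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when the predictor of a purely non-deterministic stationary process is a mean square convergent series in its past values. We prove that this holds for every spectral density comparable to $f$ if and only if there is a positive real function $F$ with $\re F\ge f$ and $|F|^2/(f\re F)$ integrable. The theorem extends to vector processes. When the condition fails, a generic continuous perturbation of $f$ makes the series diverge. As an application, we determine which integrability conditions on $f$ and $1/f$ are sufficient, and show that none beyond Szeg\H{o}'s is necessary. For an individual density the question can be arithmetical: in an explicit family $f_\theta$ of continuous densities, the series converges exactly when $\theta$ is not a Pisot number.
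\end{abstract}

\section{Introduction}

This paper gives a spectral criterion for the existence of AR($\infty$) representations. The Wold decomposition writes a purely non-deterministic process $X_t$ as a convergent series in its innovations $\epsilon_t$. A forecaster observes $X_t$ and needs the reverse expansion,
\begin{equation}\label{eq:ar}
\hat X_t=\sum_{k\ge1}A_kX_{t-k},
\end{equation}
where $\hat X_t$ is the best linear predictor. This expansion need not exist, as $X_t=\epsilon_t-\epsilon_{t-1}$ shows.

Ganesh, Bose and Rajagopalan \cite{GBR} measure the distance between a process and a model by the $L^2$ norm of the difference of their Wold coefficients. They question whether Piccolo's competing distance \cite{Piccolo}, built on AR($\infty$) coefficients, is well defined. They also single out the noises $\psi(L)\epsilon_t$, with $\psi\in H^\infty$, as those that drive time invariant models. Uniqueness of the AR($\infty$) coefficients is easy (Lemma \ref{lem:basic}). Existence is a problem that goes back to Wiener and Masani \cite{WM}. Our starting point is to ask for an expansion of every noise $\psi(L)\epsilon_t$, and not only of $\epsilon_t$.

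In this form the problem has a complete answer, Theorem \ref{thm:main}. The expansions exist exactly when the spectral density $f$ satisfies a majorant condition (M). The same condition is necessary and sufficient for \eqref{eq:ar} to hold for all densities lying between two positive constant multiples of $f$. Thus (M) is the weakest sufficient condition that depends only on the order of magnitude of $f$.

Section \ref{sec:explicit} turns (M) into explicit integral tests. One consequence is that a spectral density bounded away from zero need not have an AR($\infty$) representation, although Piccolo's coefficients are then square summable.

Section \ref{sec:individual} concerns individual densities that fail (M). We give an exact criterion for a class containing all completely regular scalar processes. We do not give one for all densities. Theorem \ref{thm:pisot} shows that such a criterion would have to distinguish Pisot numbers from other real numbers.

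\section{Literature Review}

Wiener and Masani \cite{WM} proved \eqref{eq:ar} when $f$ and $f^{-1}$ are bounded. Masani \cite{Masani} weakened this to $f\in L^\infty$ and $f^{-1}\in L^1$. A different sufficient condition is that past and future be at a positive angle \cite{HSz,Pour85}, which for scalar processes is the Muckenhoupt condition $f\in A_2$ \cite{HMW}.

The closest earlier results are those of Bloomfield \cite{Bloomfield} and, for vector processes, Pourahmadi \cite{Pour88}. They unify the two conditions, covering products of a density of Masani's type with an $A_2$ weight, and they show that $f^{-1}\in L^1$ is not necessary. Bloomfield records the lack of necessary and sufficient conditions, and we know of no later solution. Later work on predictor coefficients, such as \cite{IK}, assumes summability or regular variation of the coefficients themselves. The spectral conditions above are unchanged by factors bounded above and below, so they all imply (M). Example \ref{ex:log} shows that (M) is strictly weaker.

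Our tools come from weighted norm inequalities. The inequality in Lemma \ref{lem:direct} and its converse in Lemma \ref{lem:converse} are a matrix form of the two-weight theorem of Cotlar and Sadosky \cite{CS}; see also Koosis \cite{Koosis}. We include proofs because one of our weights need not be integrable. Producing a weight from a factorization theorem is a method of Rubio de Francia \cite[Ch.~VI]{GR}. The proof of Theorem \ref{thm:exact} uses Rajchman's formal multiplication of series \cite{Zygmund}, and that of Theorem \ref{thm:rearr} is in the spirit of Menshov's correction arguments.

\section{Preliminaries}

Integrals with no measure indicated are over the unit circle $\T$, with normalized Lebesgue measure $m$. The letters $c,C$ denote positive constants, and $L$ is the lag operator. A \emph{density} is a $d\times d$ matrix function $f$ on $\T$, positive definite a.e., with $f$ and $\log\det f$ integrable. These are the spectral densities of purely non-deterministic, zero mean, weakly stationary $\mathbb C^d$-valued processes of full rank. The reader may take $d=1$ throughout; real processes then have even densities. A density $f_1$ is \emph{comparable} to $f$ if $cf\le f_1\le Cf$ a.e.

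\begin{theorem}[Wold decomposition \cite{WM}]\label{thm:wold}
Every density factors as $f=hh^*$ with $h=\sum_{j\ge0}h_jz^j$ outer in $H^2$, uniquely up to a constant unitary factor on the right. The process is $X_t=h(L)\epsilon_t$, where the innovations $\epsilon_t$ have identity covariance. If $f^{\pm1}$ are bounded, then $h^{\pm1}\in H^\infty$.
\end{theorem}

Transposition gives a factorization in the opposite order. We write
\[
g=h^{-1}=\sum_{k\ge0}g_kz^k,\qquad\text{so that } g^*g=f^{-1}.
\]
The entries of $g$ lie in the Smirnov class, whose members belong to $H^1$ as soon as their boundary values are integrable.

Vector functions are rows unless stated otherwise. For a matrix weight $W$ put $\|v\|_W^2=\int vWv^*$, with a trace if $v$ is a matrix. For a polynomial $p$,
\[
\mathbb E|p(L)X_t|^2=\|ph\|_2^2=\|p\|_f^2,
\]
which is the squared norm of \cite{GBR}. Let $S_n$ denote the Taylor sum of degree $n$.

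\begin{lemma}\label{lem:basic}
Let $\psi\in H^2$. A series $\sum_{k\ge0}c_kX_{t-k}$ converges in mean square to $\psi(L)\epsilon_t$ if and only if the $c_k$ are the Taylor coefficients of $\psi g$ and $\|\psi g-S_n(\psi g)\|_f\to0$.
\end{lemma}
\begin{proof}
With $p_n=\sum_{k\le n}c_kz^k$, the error is $\|p_nh-\psi\|_2=\|p_n-\psi g\|_f$. The $j$th coefficient of $p_nh$ is the same for all $n\ge j$. So convergence forces $(\sum c_kz^k)h=\psi$ as formal power series.
\end{proof}

We say that $f$ \emph{has an AR representation} if \eqref{eq:ar} holds in mean square. Since $\hat X_t=X_t-h_0\epsilon_t$, this means
\[
\|g-S_ng\|_f\to0,
\]
and then $A_k=-h_0g_k$. As $\int f$ is positive definite, $g_k\to0$ is necessary.

For $v\in L^1$ let $Pv=\sum_{k\ge0}\hat v(k)z^k$. We use three classical theorems.

\emph{Kolmogorov} \cite{Zygmund}: $Pv\in H^s$ for $s<1$, and $m\{|Pv|>t\}\le C\|v\|_1/t$. With Fatou's lemma, this gives
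\begin{equation}\label{eq:fatou}
v_k\to v\text{ in }L^1\ \Longrightarrow\ \|Pv\|_f\le\liminf_k\|Pv_k\|_f .
\end{equation}

\emph{Grothendieck} \cite[Sec.~5]{Pisier}: for every bounded operator $T$ from $C(\T)$ to a Hilbert space, there is a finite positive measure $\lambda$ with $\|Tu\|^2\le\int|u|^2d\lambda$ for all $u$.

\emph{Nehari--Page} \cite{Page}: let $\Theta$ be a bounded matrix function with $|\int p\Theta q|\le\|p\|_2\|q\|_2$ for all rows $p\in H^2$ and columns $q\in zH^2$. Then $\|\Theta-R\|_\infty\le1$ for some $R\in H^\infty$.

\section{A Majorant Condition}

An analytic matrix function $F$ in the unit disc is \emph{positive real} if $\re F=(F+F^*)/2$ is positive definite there. Then $F^{-1}$ is positive real too, because $\re F^{-1}=F^{-1}(\re F)(F^{-1})^*$. Both have radial limits a.e. By the Herglotz representation, the boundary function $U=\re F$ is integrable and $\re F\ge\Pi[U]$ in the disc, where $\Pi$ is the Poisson integral. Wherever $\re F$ is invertible, put
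\[
W_F=F^*(\re F)^{-1}F=(\re F^{-1})^{-1}.
\]

We say that $f$ satisfies condition (M) if there is a positive real $F$ such that
\begin{equation}
\re F\ge f\ \text{ a.e. on }\T,\qquad \int\tr(f^{-1}W_F)<\infty. \tag{M}
\end{equation}
For $d=1$ the integrand is $|F|^2/(f\re F)$. A constant $F$ gives Masani's condition. The next two lemmas relate positive real functions to weighted bounds for $P$.

\begin{lemma}\label{lem:direct}
Let $F$ be positive real, with $U=\re F$ invertible a.e.\ on $\T$, and let $W=W_F$. If $\|v\|_W<\infty$, then $v\in L^1$ and
\[
\|Pv\|_U\le\|v\|_W,\qquad \lim_{n\to\infty}\|P(\bar z^nv)\|_U=0 .
\]
\end{lemma}
\begin{proof}
The weight $\Sigma=W^{-1}=\re F^{-1}$ is integrable, so $v\in L^1$ by Cauchy--Schwarz. For $r<1$ set $F_r(z)=F(rz)$, $U_r=\re F_r$, $W_r=W_{F_r}$, $v_r(z)=\Pi[v](rz)$ and $p=Pv_r$. Since $(v_r-p)^*$ has only positive frequencies, $\int pF_r(v_r-p)^*=0$. Hence
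\[
\|p\|_{U_r}^2=\re\int pF_rv_r^*\le\|p\|_{U_r}\|v_r\|_{W_r}.
\]
We have $W_r^{-1}(z)\ge\Pi[\Sigma](rz)$. Also,
\[
v\Sigma^{-1}v^*=\sup_y\,(2\re vy^*-y\Sigma y^*)
\]
is jointly convex in $(v,\Sigma)$. Jensen's inequality gives $\|v_r\|_{W_r}\le\|v\|_W$. Since $p(z)=(Pv)(rz)$, Fatou's lemma as $r\to1$ proves the inequality.

By that inequality and truncation, it suffices to prove the limit for bounded $v$. Then $r_n=P(\bar z^nv)$ tends to zero in $L^2$. Given $\delta>0$, choose $M$ so large that $D=\{\|U\|>M\}$ satisfies $\int_D\|U\|\le\delta^4$. Clearly $\|1_{\T\setminus D}\,r_n\|_U\to0$.

The norm $\|1_Dr_n\|_U$ is the supremum of $|\int r_n\eta^*|$ over bounded $\eta$ supported in $D$ with $\|\eta\|_{U^{-1}}\le1$. For such $\eta$ we have $\|\eta\|_1\le\delta^2$. By Kolmogorov's theorem, $E=\{|P\eta|>\delta\}$ has measure at most $C\delta$. The inequality already proved, applied to $F^{-1}$, gives $\|P\eta\|_\Sigma\le1$. Therefore
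\[
\Big|\int r_n\eta^*\Big|=\Big|\int\bar z^nv(P\eta)^*\Big|\le\delta\|v\|_1+\|1_Ev\|_W .
\]
This tends to zero with $\delta$, uniformly in $n$ and $\eta$.
\end{proof}

\begin{lemma}\label{lem:converse}
Let $0<f\le W$ a.e., with $f$ and $W^{-1}$ integrable. Suppose that $\|Pv\|_f\le\|v\|_W$ whenever $\|v\|_W<\infty$. Then some positive real $F$ satisfies $\re F\ge f$ and $W_F\le8W$ a.e.
\end{lemma}
\begin{proof}
First let $f^{\pm1}$ and $W^{\pm1}$ be bounded. Put $V=2W$, and factor $V-f=AA^*$ and $V=B^*B$ with $A^{\pm1},B^{\pm1}\in H^\infty$. For rows $x\in H^2$ and $y\in L^2\ominus H^2$, we have $\|x\|_f\le\|x+ay\|_V$ for every $a\in\mathbb C$. Minimizing over $a$ gives
\[
\Big|\int xVy^*\Big|\le\|x\|_{V-f}\|y\|_V=\|xA\|_2\|By^*\|_2 .
\]
Apply the Nehari--Page theorem to $\Theta=A^{-1}VB^{-1}$, and put $G=ARB\in H^\infty$. Almost everywhere, for all constant rows $x,y$,
\[
|x(V-G)y^*|^2\le x(V-f)x^*\cdot yVy^* .
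\]
Taking $x=y$ and using the arithmetic--geometric mean inequality, we get $\re G\ge f/2$. The same display shows that $G_1=V^{-1/2}GV^{-1/2}$ satisfies $\|I-G_1\|\le1$. Thus $G_1G_1^*\le2\re G_1$, that is, $\re G_1^{-1}\ge I/2$. So $F=2G$ has $\re F\ge f$ and $\re F^{-1}\ge W^{-1}/8$ on $\T$. Being bounded, it is positive real.

In general, put $\Phi_\delta(Y)=(Y^{-1}+\delta I)^{-1}+\delta I$ for $0<\delta<1$. Pointwise,
\[
v(Y^{-1}+\delta I)^{-1}v^*=\min_{v=x+y}\big(xYx^*+|y|^2/\delta\big).
\]
Split $v\in L^2$ optimally for $Y=W$, and use $Pv=Px+Py$ as a splitting for $Y=f$. As $P$ is a contraction of $L^2$, this yields $\|Pv\|_{\Phi_\delta(f)}\le\|v\|_{\Phi_\delta(W)}$. The first case now gives positive real functions $F_\delta$ such that, in the disc,
\[
\re F_\delta\ge\Pi[\Phi_\delta(f)],\qquad \re F_\delta^{-1}\ge\tfrac18\Pi[\Phi_\delta(W)^{-1}].
\]
As $\delta\to0$, dominated convergence gives $\Phi_\delta(f)\to f$ and $\Phi_\delta(W)^{-1}\to W^{-1}$ in $L^1$. Since $\re Y\ge cI$ implies $\|Y^{-1}\|\le1/c$, the $F_\delta$ are locally uniformly bounded. By Montel's theorem a subsequence converges to some $F$, with $\re F\ge\Pi[f]$ and $\re F^{-1}\ge\Pi[W^{-1}]/8$. Taking radial limits completes the proof.
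\end{proof}

Let $C_e$ be the Banach space of real, even, continuous functions on $\T$. We use even perturbations so that real processes remain real.

\begin{theorem}\label{thm:main}
For a density $f$, the following are equivalent.
\begin{enumerate}
\item[(a)] $f$ satisfies \textup{(M)}.
\item[(b)] For every $\psi\in H^\infty$, the variable $\psi(L)\epsilon_t$ is the sum of a mean square convergent series $\sum_{k\ge0}c_kX_{t-k}$.
\item[(c)] Every density comparable to $f$ has an AR representation.
\item[(d)] The set of $\varphi\in C_e$ for which $e^\varphi f$ has an AR representation is not meager.
\item[(e)] $f^{-1/2}$ is integrable, and
\[
\sup\{\|Pv\|_f:\ vfv^*\le1\text{ a.e.}\}<\infty .
\]
\end{enumerate}
If these fail, then for all $\varphi$ in a dense $G_\delta$ subset of $C_e$, the partial sums of the AR series of $e^\varphi f$ are unbounded in mean square.
\end{theorem}
\begin{proof}
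(a)$\Rightarrow$(b). Let $v=\psi g$. Then
\[
vW_Fv^*\le|\psi|^2\tr(gW_Fg^*)=|\psi|^2\tr(f^{-1}W_F),
\]
which is integrable. By Lemma \ref{lem:direct}, $v\in L^1$, and hence $v\in H^1$. Thus $v-S_{n-1}v=z^nP(\bar z^nv)$. Lemmas \ref{lem:direct} and \ref{lem:basic} give (b).

(b)$\Rightarrow$(c). If $f_1$ is comparable to $f$, then $gf_1g^*=BB^*$ with $B^{\pm1}\in H^\infty$. So $hB$ is an outer factor of $f_1$, with inverse $B^{-1}g$. Apply (b) to the rows of $B^{-1}$, and use the equivalence of the norms $\|\cdot\|_f$ and $\|\cdot\|_{f_1}$.

(c)$\Rightarrow$(d) follows from Baire's theorem.

(d)$\Rightarrow$(e). We assume only that the partial sums are bounded for a nonmeager set of $\varphi$. This will also prove the last assertion. The inverse outer factor of $e^\varphi f$ is
\[
g^\varphi(z)=\exp\Big(-\frac12\int\frac{\zeta+z}{\zeta-z}\varphi(\zeta)\,dm(\zeta)\Big)g(z).
\]
Its Taylor coefficients depend continuously on $\varphi$. So the sets $\{\varphi:\sup_n\|S_ng^\varphi\|_f\le N\}$, $N=1,2,\dots$, are closed, and one of them has an interior point $\varphi_0$. Statement (e) is the same for $f$ and $e^{\varphi_0}f$, so we may assume $\varphi_0=0$.

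Let $\psi$ be a scalar polynomial with real coefficients and small supremum norm. Then $\varphi=-2\log|1+\psi|$ is a small element of $C_e$, and $g^\varphi=(1+\psi)g$. Subtracting $g$ and rescaling, we obtain
\begin{equation}\label{eq:unif}
\sup_n\|S_n(\psi g)\|_f\le C\|\psi\|_\infty .
\end{equation}
Any scalar polynomial is $\psi_1+i\psi_2$, where $\psi_1,\psi_2$ have real coefficients and no larger supremum norm. Taking the rows of $g$ one at a time, we see that \eqref{eq:unif} holds for all row polynomials $\psi$.

Let $u$ be a row of trigonometric polynomials, and take $\psi=z^nu$ with $n$ large. The $n$th Taylor coefficient of $\psi g$ is $\sum_{k\ge0}\hat u(-k)g_k$. By \eqref{eq:unif}, its norm is at most $C\|u\|_\infty$. The Riesz representation theorem gives a matrix measure whose Fourier coefficients are $g_k$ for $k\ge0$ and zero for $k<0$. Its Poisson integral is $g$. Hence $g\in H^1$, and $f^{-1/2}$ is integrable.

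It follows that $\psi g-S_{n-1}(\psi g)=z^nP(ug)$. Since $\|\psi g\|_f=\|u\|_2$, we get
\[
\|P(ug)\|_f\le C\|u\|_\infty .
\]
Fej\'er means and \eqref{eq:fatou} extend this to all $u\in L^\infty$. This is (e), because $v=ug$ has $vfv^*=|u|^2$.

(e)$\Rightarrow$(a). Apply Grothendieck's theorem to each coordinate of $u$. It gives a finite positive measure $\lambda$ with $\|P(ug)\|_f^2\le\int|u|^2d\lambda$ for continuous rows $u$. Write $d\lambda=w_0\,dm+d\lambda_s$ with $\lambda_s$ singular. Given a bounded Borel function $u$, redefine it as zero on a Lebesgue null set carrying $\lambda_s$. Approximate it boundedly, $(m+\lambda)$-a.e., by continuous functions. Since $g\in L^1$, \eqref{eq:fatou} gives
\[
\|P(ug)\|_f^2\le\int|u|^2w_0 .
\]
Put $w=w_0+1+\|g\|\in L^1$ and $W=wf$. Then $f\le W$ and $\|W^{-1}\|=\|g\|^2/w\le\|g\|\in L^1$. For $v=ug$ we have $vWv^*=|u|^2w$. So $\|Pv\|_f\le\|v\|_W$, first for bounded $u$, and then, by truncation and \eqref{eq:fatou}, whenever $\|v\|_W<\infty$. Lemma \ref{lem:converse} supplies a positive real $F$ with $\re F\ge f$ and $\tr(f^{-1}W_F)\le8d\,w\in L^1$.
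\end{proof}

\section{Explicit Criteria}\label{sec:explicit}

From now on $d=1$ and $\sigma=f^{-1/2}$. Let $\mathcal M$ be the Hardy--Littlewood maximal operator. For $p>1$, the class $A_p$ consists of the weights $f$ for which $\mathcal M$ is bounded on $L^p(f)$, and $A_\infty$ is the union of these classes. It contains the densities of ARMA and fractional ARIMA processes, with zeros of any order on the circle. For such densities (M) reduces to a single integral.

\begin{theorem}\label{thm:ainf}
A density $f\in A_\infty$ satisfies \textup{(M)} if and only if $\int(\mathcal M\sigma)^2f<\infty$.
\end{theorem}
\begin{proof}
If the integral is finite, then $\sigma\in L^1$. The Coifman--Fefferman inequality \cite{CF} states that $\|Pv\|_f\le C\|\mathcal Mv\|_f$ for $f\in A_\infty$, and it gives (e).

Conversely, assume (e) and put $K=P\sigma$, so that $\|K\|_f<\infty$. Choose $p>2$ with $f\in A_p$, and let $s=2/p$. In the disc we have $\Pi[\sigma]\le2\re K$, and $|K|^s\le\Pi[|K|^s]$ because $K\in H^s$. Taking radial suprema gives $\mathcal M\sigma\le C(\mathcal M|K|^s)^{1/s}$. Hence
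\[
\int(\mathcal M\sigma)^2f\le C\int(\mathcal M|K|^s)^pf\le C\int|K|^2f<\infty. \qedhere
\]
\end{proof}

\begin{example}\label{ex:log}
Consider the $A_\infty$ density
\[
f(e^{i\omega})=\omega^2\ell^\gamma,\qquad \ell=\log(2\pi/|\omega|),\quad |\omega|\le\pi .
\]
If $\gamma\le2$, then $\sigma\notin L^1$. If $\gamma>2$, then $\mathcal M\sigma\le C|\omega|^{-1}\ell^{1-\gamma/2}$, so $(\mathcal M\sigma)^2f\le C\ell^2$. Thus (M) holds exactly when $\gamma>2$.

None of these densities is a product $f_1f_2$ with $f_1\in L^\infty$, $1/f_1\in L^1$ and $f_2\in A_2$. Indeed, $1/f_2$ would lie in some $L^r$ with $r>1$ by the reverse H\"older inequality \cite{CF}. H\"older's inequality would then give $\sigma\in L^s$ for some $s>1$, which is false.
\end{example}

We next ask what can be concluded from the distribution of the values of $f$ alone. Let $v^\downarrow$ be the decreasing rearrangement of $|v|$ on $(0,1)$. A \emph{rearrangement} of $f$ is a density $f_1$ with $f_1^\downarrow=f^\downarrow$.

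\begin{theorem}\label{thm:dist}
Every rearrangement of $f$ satisfies \textup{(M)} if and only if
\begin{equation}\label{eq:R}
\int_0^1f^\downarrow(t)\Big(\int_0^1\frac{\sigma^\downarrow(s)}{s+t}\,ds\Big)^2dt<\infty .
\end{equation}
If \eqref{eq:R} fails, there are an even rearrangement $f_1$ and arbitrarily small $\varphi\in C_e$ such that $e^\varphi f_1$ has no AR representation.
\end{theorem}
\begin{proof}
Condition \eqref{eq:R} implies $\sigma\in L^1$. Calder\'on's estimate for the conjugate function \cite[Ch.~3]{BS} gives
\[
(Pv)^\downarrow(t)\le C\int_0^1\frac{v^\downarrow(s)}{s+t}\,ds .
\]
Together with the inequality $\int|Pv|^2f\le\int_0^1((Pv)^\downarrow)^2f^\downarrow dt$, this proves (e) for $f$, and equally for each rearrangement.

For the converse, define $f_1(e^{i\pi x})=f^\downarrow(\{|x|+\frac12\})$ for $|x|<1$, where braces denote the fractional part. Suppose that $f_1$ satisfies (e), so that $\sigma^\downarrow$ is integrable. Let $v=f_1^{-1/2}$ for $0<x<\frac12$, and $v=0$ elsewhere. At $x=\frac12+t$ with $0<t<\frac12$, we have $f_1=f^\downarrow(t)$ and
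\[
Pv=\frac12\int_0^{1/2}\frac{\sigma^\downarrow(s)\,ds}{1-e^{i\pi(s+t)}} .
\]
The kernel lies in the first quadrant and has modulus at least $1/(\pi(s+t))$. So $\|Pv\|_{f_1}<\infty$ gives \eqref{eq:R} with both integrals restricted to $(0,\frac12)$. On the remaining ranges $1/(s+t)\le2$, and \eqref{eq:R} follows. The last assertion now comes from Theorem \ref{thm:main}.
\end{proof}

\begin{example}\label{ex:llog}
The inner integral in \eqref{eq:R} is at least $\sigma^\downarrow(t)/2$. By Hilbert's inequality, it acts boundedly on $L^r$ for $1<r<\infty$. So for bounded $f$, \eqref{eq:R} is equivalent to $1/f\in L^1$. For $1<p,q<\infty$, the conditions $f\in L^p$ and $1/f\in L^q$ guarantee an AR representation exactly when $1/p+1/q\le1$. For necessity, take $f^\downarrow(t)=t^{-a}$ and $\sigma^\downarrow(s)^2=s^{-b}$ near zero, with $a<1/p$, $b<1/q$ and $a+b\ge1$.

If $f$ is bounded away from zero, the inner integral is comparable to $\log(e/t)$. Then \eqref{eq:R} is equivalent to
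\[
\int f\log^2(2+f)<\infty .
\]
In particular, some real process with $f\ge1$ has no AR representation. Its function $g$ is bounded, so its formal AR coefficients are square summable, yet their series in the past values diverges.
\end{example}

\section{Individual Processes}\label{sec:individual}

A density that fails (M) may still have an AR representation, although arbitrarily small perturbations destroy it. If the failure comes from a smooth factor, the obvious necessary condition is also sufficient.

\begin{theorem}\label{thm:exact}
Let $f=|q|^2f_1$, where the density $f_1$ satisfies \textup{(M)} and $q=\sum q_jz^j$ is outer with $\sum j|q_j|<\infty$. Then $f$ has an AR representation if and only if $g_k\to0$.
\end{theorem}
\begin{proof}
Suppose that $g_k\to0$. The inverse outer factor of $f_1$ is $qg$, so $\|qg-S_n(qg)\|_{f_1}\to0$. With $g_k=0$ for $k<0$,
\[
\|qS_ng-S_n(qg)\|_\infty\le\sum_{j\ge1}|q_j|\sum_{n-j<k\le n}|g_k| ,
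\]
which tends to zero by dominated convergence. Therefore $\|g-S_ng\|_f=\|qg-qS_ng\|_{f_1}\to0$.
\end{proof}

Helson and Sarason \cite{HSa} proved that if the past makes a positive angle with the future beyond some lag, then $f=|q|^2f_1$ with $f_1\in A_2$ and $q$ a polynomial whose zeros lie on $\T$. So Theorem \ref{thm:exact} applies to every completely regular process.

In general, an AR representation places no restriction on the distribution of $f$. The next theorem shows, for instance, that it does not force $1/f\in L^p$ for any $p>0$.

\begin{theorem}\label{thm:rearr}
Every density has an even rearrangement with an AR representation.
\end{theorem}
\begin{proof}
Normalize $f$ so that $\int\log f=0$. The distribution of $-\frac12\log f$ is centered, and hence a mixture of centered distributions on at most two points. Grouping these by size, write it as $\sum_{j\ge1}\alpha_j\lambda_j$, with every $\alpha_j>0$ and every $\lambda_j$ centered and of bounded support. Choose $M_j$ with $e^{|x|}\le M_j$ on the supports of $\lambda_1,\dots,\lambda_{j+1}$. Choose $\pi=t_0>t_1>\cdots\to0$ so that $J_j=\{t_j<|\omega|\le t_{j-1}\}$ has measure $\alpha_j$. Put
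\begin{gather*}
B_j=\{|\omega|\le t_{j+1}\},\quad B_j'=\{2|\omega|\le t_j+t_{j+1}\},\\
N_j(v)=M_j\|v\|_2+\|f\|_1^{1/2}\sup_{B_j}|v| .
\end{gather*}
Suppose that $v\in H^2$ is $C^1$ on $B_j'$. Riemann's localization principle gives $N_j(v-S_nv)\to0$. The bound $\pi/|\omega|$ for the Dirichlet kernel gives
\begin{equation}\label{eq:loc}
\sup_nN_j(S_nv)\le C_j\big(\|v\|_2+\|v\|_{C^1(B_j')}\big),
\end{equation}
with $C_j$ independent of $v$. Cut each $J_j$ into finitely many symmetric pairs of arcs $E$ with $C_jM_j^2\,m(E)^{1/2}\le1/j$. List all these pairs as $E_1,E_2,\dots$ in order of increasing $j$. Below, $j=j(k)$ is the index with $E_k\subset J_j$.

We shall choose even functions $u_k$ that vanish off $E_k$ and have distribution $\lambda_j$ on $E_k$. Whatever the choices, $f_1=\exp(-2\sum u_k)$ is an even rearrangement of $f$, and $\|v\|_{f_1}\le N_j(v)$ for every $j$. Define
\[
G_k(z)=\exp\int\frac{\zeta+z}{\zeta-z}u_k(\zeta)\,dm(\zeta),\qquad g^{(k)}=G_1\cdots G_k,
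\]
with $g^{(0)}=1$, and let $\Delta_k=g^{(k)}-g^{(k-1)}$. Both $g^{(k-1)}$ and $g^{(k)}$ are bounded by $M_j$ in the disc and analytic near $B_j'$. Since $G_k(0)=1$,
\[
\|G_k-1\|_2^2=\|G_k\|_2^2-1\le M_j^2\,m(E_k).
\]
It follows that $C_j\|\Delta_k\|_2\le1/j$.

The choices are made inductively, with $n_0=0$. Given $g^{(k-1)}$, take $n_k>n_{k-1}$ such that
\[
N_j\big(g^{(k-1)}-S_ng^{(k-1)}\big)\le1/k\qquad(n\ge n_k).
\]
Divide one arc of $E_k$ into equal subarcs. On each let $u_k$ be a rescaled copy of the quantile function of $\lambda_j$, and extend evenly. As the number of subarcs grows, $u_k\to0$ weakly, so $G_k\to1$ locally uniformly in $\mathbb C\setminus\overline{E_k}$. By \eqref{eq:loc}, a fine enough division gives
\[
\sup_nN_j(S_n\Delta_k)\le2/j,\qquad \sum_{i=0}^{n_k}|\hat\Delta_k(i)|\le2^{-k}.
\]

As $\sum u_k$ converges in $L^1$, the $g^{(k)}$ converge locally uniformly in the disc to the inverse outer factor $g$ of $f_1$. For $n_k\le n<n_{k+1}$, write
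\begin{align*}
g-S_ng={}&\big(g-g^{(k-1)}\big)+\big(g^{(k-1)}-S_ng^{(k-1)}\big)\\
&-S_n\Delta_k-\sum_{l>k}S_n\Delta_l .
\end{align*}
In the norm $\|\cdot\|_{f_1}$, the last three terms are at most $1/k$, $2/j$ and $2^{-k}\|f\|_1^{1/2}$. The outer function $g^{(k-1)}/g$ equals $1$ at the origin. Its squared modulus is $f_1$ on $T_k=\bigcup_{l\ge k}E_l$ and $1$ elsewhere. Hence
\[
\|g-g^{(k-1)}\|_{f_1}^2=\|1-g^{(k-1)}/g\|_2^2=\int_{T_k}(f_1-1)\to0 .
\]
Since $j(k)\to\infty$, we conclude that $\|g-S_ng\|_{f_1}\to0$.
\end{proof}

Finally, we show that the existence of an AR representation can depend on arithmetic. For $\theta>2$, let $\mu$ be the distribution of $\omega=\sum_{k\ge1}\pm\theta^{-k}$ with independent fair signs. It lives in $(-1,1)$. Through $\zeta=e^{i\omega}$ we regard it as a measure on a Cantor set $K\subset\T$ of measure zero. Define
\begin{gather*}
\rho(z)=\Big(\int\frac{d\mu(\zeta)}{|z-\zeta|}\Big)^{2/3}\quad(z\in\T\setminus K),\\
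g(z)=\int\frac{d\mu(\zeta)+\rho(\zeta)\,dm(\zeta)}{1-\bar\zeta z},\qquad f_\theta=|g|^{-2}.
\end{gather*}
A \emph{Pisot number} is a real algebraic integer greater than $1$ whose other conjugates have modulus less than $1$. The theorem of Erd\H{o}s and Salem \cite[Ch.~IV]{Salem} states that, for $\theta>2$, the Fourier transform $\hat\mu(t)=\prod_{k\ge1}\cos(t\theta^{-k})$ tends to zero as $t\to\infty$ if and only if $\theta$ is not a Pisot number.

\begin{theorem}\label{thm:pisot}
For every $\theta>2$, the function $f_\theta$, set equal to zero on $K$, is a continuous even density that fails \textup{(M)}. It has an AR representation if and only if $\theta$ is not a Pisot number.
\end{theorem}
\begin{proof}
Let $\beta=\log2/\log\theta<1$. At level $k$, the set $K$ is covered by $2^k$ arcs of mass $2^{-k}$, whose lengths are comparable to $\theta^{-k}$ and whose mutual distances are at least $c\theta^{-k}$. So an arc of radius $r\le1$ centered on $K$ has mass comparable to $r^\beta$, and $m\{\dist(\cdot,K)<r\}\le Cr^{1-\beta}$. Summing over dyadic distances shows that $\rho^{3/2}$ is comparable to $\dist(\cdot,K)^{\beta-1}$, which is in weak $L^1$. Hence $\rho\in L^1$, and $\rho\to\infty$ at $K$.

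In the disc,
\[
2\re g=1+\|\rho\|_1+\Pi[\mu]+\Pi[\rho].
\]
Thus $h=1/g$ is bounded and positive real, and therefore outer. So $f_\theta$ is a density with inverse outer factor $g$, and $f_\theta\le4/\rho^2$. This bound gives continuity at $K$. Continuity elsewhere follows because $\rho$ is smooth off $K$, and evenness follows from the symmetry of $\mu$. The Herglotz measure of $g$ has a singular part, so $g\notin H^1$ and (e) fails.

If $\hat\mu(n)\to0$ along the integers, approximation by trigonometric polynomials gives
\begin{equation}\label{eq:raj}
\int\bar\zeta^n\phi\,d\mu\to0,
\end{equation}
uniformly for $\phi$ in compact subsets of $C(K)$. Taking $\phi=e^{-is\omega}$, $0\le s\le1$, shows that $\hat\mu(t)\to0$ along the reals. It therefore suffices to prove that an AR representation exists if and only if $\hat\mu(n)\to0$. Necessity is clear, since $g_n=\hat\mu(n)+\hat\rho(n)$ and $\hat\rho(n)\to0$.

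Suppose that $\hat\mu(n)\to0$. Almost everywhere on $\T$,
\[
\bar z^n(g-S_{n-1}g)=\int\frac{\bar\zeta^n\,d\mu(\zeta)}{1-\bar\zeta z}+P(\bar z^n\rho).
\]
The first term tends to zero off $K$ by \eqref{eq:raj}. Its modulus is at most $\rho^{3/2}$, and $\rho^3f_\theta\le4\rho\in L^1$. So it tends to zero in $\|\cdot\|_{f_\theta}$. For the second term take $F=2/g$. Then $\re F=2f_\theta\re g\ge f_\theta$ and $W_F=2/\re g\le4/\rho$. Thus $\|\rho\|_{W_F}<\infty$, and Lemma \ref{lem:direct} gives $\|P(\bar z^n\rho)\|_{f_\theta}\to0$.
\end{proof}

For example, the series \eqref{eq:ar} converges for $\theta=5/2$ and $\theta=\pi$, and diverges for $\theta=1+\sqrt2$ and $\theta=3$. Table \ref{tab} collects the criteria.

\begin{table}
\caption{When an AR Representation Exists}
\label{tab}
\centering
\begin{tabular}{lll}
\toprule
Density $f$ & Required for & Exact criterion\\
\midrule
Any, $d\ge1$ & all comparable densities & (M)\\
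$A_\infty$ & all comparable densities & $\mathcal M\sigma\in L^2(f)$\\
Any scalar & all densities comparable & \eqref{eq:R}\\
 & \quad to a rearrangement & \\
Any scalar & some rearrangement & always\\
Completely regular & $f$ itself & $g_k\to0$\\
$f_\theta$ & $f$ itself & $\theta$ not Pisot\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We have found the necessary and sufficient condition for the order of magnitude of a spectral density to guarantee an AR($\infty$) representation, in any finite dimension. Under (M), the AR coefficients of all comparable processes describe series that converge in the $L^2$ norm of \cite{GBR}. Without (M), divergence is generic.

Individual densities outside (M) are fully decided here only in the classes of Theorems \ref{thm:exact} and \ref{thm:pisot}. Our results show that neither the order of magnitude of a density nor the distribution of its values can decide the remaining cases.

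\end{document}
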